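\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\spnewtheorem{condition}[theorem]{Condition}{\bfseries}{\itshape}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mmin}{\mathcal{M}_{\min}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\lat}[1]{\langle #1\rangle}

\title{Dual-Mask Video--Text Alignment: A Short Proof of a Corrected Identification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Identification in Dual-Mask Alignment}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dual-mask alignment matches part of a caption representation with part of each frame representation. The identification theorem of MoVA (Zhu et al., 2026) asserts that the sparsest such alignment recovers every union and intersection of the true latent blocks. This statement cannot be proved at its printed strength, because it fails in a linear Gaussian model with two concepts. We give a short proof of the part that is true. With exact alignment and invertible encoders, the blocks recovered at every optimum are precisely those generated by the inclusion-minimal masks. In particular, the original conclusion holds when no mask contains another. The same proof gives the full conclusion for every mask family if mask size is maximized instead of minimized. The argument counts rows of one Jacobian, and it needs neither temporal stability nor mask recurrence.
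\keywords{Identifiability \and Multimodality \and Representation Learning}
\end{abstract}

\section{Introduction}
A caption and a video frame usually share only some of their content, and the shared part changes from frame to frame. Zhu et al.~\cite{mova} model this with two binary masks, one for each modality. They learn encoders and masks by minimizing mask size subject to agreement of the masked representations. Their Theorem~4.3 states that every optimum identifies all unions and intersections of the true blocks.

Two facts would be needed for this: a learned mask is never too large, and it is never too small. The first follows from alignment, since $k$ shared factors cannot support more than $k$ independent output coordinates. The second is false. If one admissible mask contains another, the objective prefers the smaller one and leaves the remaining coordinates unconstrained. We show that this is the only obstruction, once alignment is exact and the encoders are invertible.

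We make three contributions.
\begin{itemize}[leftmargin=*,topsep=2pt]
\item We give a counterexample to the printed theorem (Proposition~\ref{prop:false}).
\item We keep the sparsity objective and prove the asserted conclusion for exactly those mask families for which it is true (Theorem~\ref{thm:main} and Corollary~\ref{cor:iff}). The proof consists of three elementary lemmas.
\item From the same lemmas we obtain the conclusion for all mask families, together with recovery of the masks, when the sign of the objective is reversed.
\end{itemize}

\section{Related Work}
\subsection{Video--Text Alignment}
MoVA~\cite{mova} extends the image--text method SmartCLIP~\cite{smart}, whose identification theorem has the same conclusion about unions and intersections. SmartCLIP masks only the image representation and assumes invertible encoders, so its mask has to be large enough to reproduce the whole text representation. Masking both sides removes this lower bound. Our counterexample concerns only the two-sided objective. We know of no argument for the MoVA theorem other than the one in its supplement.

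\subsection{Latent Variable Identification}
Identification of a block shared by two views is studied in~\cite{kugelgen,lyu,daunhawer}, and the idea of differentiating an alignment identity in the private directions comes from this line of work. Locatello et al.~\cite{locatello} allow an unknown random shared subset of known size, with independent factors. Yao et al.~\cite{yao} treat known groups of views and learn the block sizes by rewarding large selectors. The sign reversal in Theorem~\ref{thm:main}(b) is their information-sharing regularizer, used here without group labels. Rules for unions and intersections of identified blocks appear in~\cite{shu,yao}.

Two further devices are borrowed from Lachapelle et al.: finding a permutation among the nonzero entries of an invertible matrix~\cite{lach22}, and using connectedness to make a pointwise Jacobian pattern global~\cite{lach24}. The counting step for tight sets is the classical one from the theory of Hall's marriage theorem. A condition excluding nested supports also appears in~\cite{bind}, for a different cross-modal model.

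\section{Problem Formulation}
\label{sec:form}
We recall the model of~\cite{mova} and fix notation.

\paragraph{Notations.}
Let $[d]=\{1,\dots,d\}$, and write $x_B$ for the coordinates of $x$ in $B$. We identify a binary mask with its support $m\subseteq[d]$. Thus $|m|$ is its $\ell_0$ norm, and $m\odot x$ sets the coordinates outside $m$ to zero. For a family $\mathcal A$ of sets, $\lat{\mathcal A}$ is the closure of $\mathcal A\cup\{\emptyset\}$ under unions and intersections. The family of masks is $\M$, and $\Mmin$ consists of its inclusion-minimal members.

\paragraph{Data-generating process.}
A caption $\mathbf T$ and frames $\mathbf X_1,\dots,\mathbf X_T$ satisfy
\begin{equation}\label{eq:model}
\mathbf T=g^\T(z^\T,\epsilon^\T),\qquad
\mathbf X_t=g^\V(z^\V_t,\epsilon^\V_t),\qquad
m^\T_t\odot z^\T=m^\V_t\odot z^\V_t .
\end{equation}
The semantic latents $z^\T,z^\V_t$ lie in $\Z\subseteq\R^d$, the nuisances lie in $\E^\T$ and $\E^\V$, and the true masks lie in $\M$. We draw $t$ uniformly, drop it from the notation, and put
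\[
u=(z^\T,\epsilon^\T)\in U=\Z\times\E^\T,\qquad
v=(z^\V,\epsilon^\V)\in V=\Z\times\E^\V .
\]
Let $\Omega_B$ be the event $m^\T=m^\V=B$. On this event, $(u,v)$ lies in
\[
L_B=\{(u,v)\in U\times V: u_B=v_B\}.
\]
We say that \emph{the true masks agree} if $m^\T=m^\V$ almost surely. This is automatic when $z^\T$ and $z^\V$ each have a density: by~\eqref{eq:model}, an index that lies in only one mask forces a latent coordinate to be zero.

\paragraph{Goal.}
The aim is to recover each block $z_B$, $B\in\lat\M$, from a set of encoder coordinates, without observing the true masks.

\paragraph{Example.}
Suppose that some videos share only an actor with their caption, while others share the actor and an action. Take $d=2$, $T\ge2$ and $\M=\{\{1\},\{1,2\}\}$, with scalar nuisances and identity generators. For each video, draw $B\in\M$ uniformly and use it as both masks of every frame. Each $z^\V_t$ copies $z^\T$ on $B$. Apart from these copies, all latent and nuisance coordinates are independent standard Gaussians.

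\section{Identification Theory}
We first make the claim of~\cite{mova} precise, then refute it and state the corrected theorem. For encoders $\hat g^\T,\hat g^\V$ with values in $\R^d$, write $r=\hat g^\T\circ g^\T$ and $s=\hat g^\V\circ g^\V$.

\begin{definition}[Block-wise Identifiability]\label{def:id}
The encoders \emph{identify} $B\subseteq[d]$ if there are a set $A\subseteq[d]$ with $|A|=|B|$ and a diffeomorphism $h$ from $\{z_B:z\in\Z\}$ onto its image such that
\[
r_A(z,\epsilon)=s_A(z,\epsilon')=h(z_B)
\qquad\text{for all }z\in\Z,\ \epsilon\in\E^\T,\ \epsilon'\in\E^\V .
\]
\end{definition}

\paragraph{Learning objective.}
As in~\cite{mova}, the learned masks $\hat m^\T,\hat m^\V$ take values in $\M$. They may be arbitrary measurable functions of the video, the caption and $t$. The population problem is
\begin{equation}\label{eq:obj}
\min\ \mathbb E\big[\,|\hat m^\T|+|\hat m^\V|\,\big]
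\quad\text{s.t.}\quad
\hat m^\T\odot r(u)=\hat m^\V\odot s(v)\ \text{ almost surely.}
\end{equation}
The encoders are \emph{invertible}: $r$ consists of the first $d$ coordinates of a diffeomorphism from $U$ onto an open convex set, such as $U$ itself, and likewise for $s$ and $V$. In particular, the Jacobians $Dr$ and $Ds$ have rank $d$ everywhere.

The objective printed in~\cite{mova} allows a squared alignment error below $\eta>0$ and does not restrict the encoders. Its proof, however, assumes exact alignment and local invertibility, and neither can simply be dropped. Zero encoders are feasible with any masks. For $\eta>0$, so are any bounded encoders after multiplication by a small constant. Remark~\ref{rem:local} covers encoders that are only locally invertible.

\begin{condition}[Identification Conditions]\label{cond}
\mbox{}
\begin{enumerate}[label=(\roman*),leftmargin=2em,topsep=2pt]
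\item The sets $\Z,\E^\T,\E^\V$ are open, convex and of positive dimension, and the generators are diffeomorphisms onto their images.
\item For each $B\in\M$, the event $\Omega_B$ has positive probability, and given $\Omega_B$ the pair $(u,v)$ has a positive density on $L_B$.
\end{enumerate}
\end{condition}

Zhu et al.\ assume smoothly invertible generators, full joint support of latents and masks, text masks that are constant on temporal segments, and nuisances that vary in a neighborhood given the latents and masks. Item~(i) is their first assumption, with the domains specified. Item~(ii) is our precise reading of the second and fourth. We do not need the third. Their theorem claims that every optimum identifies every union and every intersection of members of $\M$.

\begin{proposition}[Counterexample]\label{prop:false}
The example of Section~\ref{sec:form} satisfies Condition~\ref{cond} and the four assumptions of~\cite{mova}. It has an optimum with invertible encoders at which $z_{\{1,2\}}$ is not a function of either encoder's output. This holds for~\eqref{eq:obj} and for every tolerance $\eta>0$.
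\end{proposition}
\begin{proof}
The assumptions hold by construction. Let both encoders be $(z_1,z_2,\epsilon)\mapsto(z_1,z_2+\epsilon)$, which becomes a linear isomorphism when $\epsilon$ is appended. Let every learned mask be $\{1\}$. The alignment error is zero and no mask in $\M$ is smaller, so this solution is optimal. But the points $(z_1,z_2+c,\epsilon-c)$, $c\in\R$, all have the same output. \qed
\end{proof}

Optimality here uses only $z^\T_1=z^\V_1$, so it persists if unequal pairs of true masks also occur. Requiring independent captions and frames to have different masked outputs would not help, as this already holds almost surely. The step that fails in~\cite{mova} is ``no missing coordinates'', in the second lemma of the supplement. It appeals to a contrastive margin that is absent from the objective of the theorem.

\begin{theorem}[Identification Theorem]\label{thm:main}
Assume~\eqref{eq:model} and Condition~\ref{cond}.
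\begin{enumerate}[label=(\alph*),leftmargin=2em,topsep=2pt]
\item Every feasible solution of~\eqref{eq:obj}, and hence every optimum, identifies all sets in $\lat\Mmin$.
\item Suppose that a feasible solution has $|\hat m^\T|\ge|B|$ almost surely on $\Omega_B$, for each $B\in\M$. Then it identifies all sets in $\lat\M$, and a single permutation $\pi$ of $[d]$ satisfies $\pi(\hat m^\T)=\pi(\hat m^\V)=B$ almost surely on each $\Omega_B$. If the true masks agree, these solutions exist and are exactly the optima of~\eqref{eq:obj} with $\max$ in place of $\min$.
\item If the true masks agree, then for every $S\subseteq[d]$ outside $\lat\Mmin$, some optimum of~\eqref{eq:obj} does not identify $S$.
\end{enumerate}
\end{theorem}

If $\M\subseteq\lat\Mmin$, then $\lat\M=\lat\Mmin$ and part~(a) applies. Otherwise part~(c) applies to some mask. This gives the exact range of the original claim.

\begin{corollary}\label{cor:iff}
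Under Condition~\ref{cond}, if $\M\subseteq\lat\Mmin$, then every optimum of~\eqref{eq:obj} identifies every union and intersection of masks. If the true masks agree, the converse also holds.
\end{corollary}

\paragraph{Concept preservation.}
The corollary applies when no mask contains another, for instance when all masks have one size. It also covers some nested families, such as the family of all nonempty subsets of $[d]$. For the remaining families sparsity can discard concepts, and part~(b) shows how to keep them.

\paragraph{Concept disentanglement.}
Unions and intersections may be iterated, and the latent coordinates may be dependent. For example, the masks $\{1,2\}$, $\{2,3\}$ and $\{4\}$ isolate the concept $z_2$ and also the block $(z_2,z_4)$.

\paragraph{Theoretical contribution.}
The argument in~\cite{mova} treats nuisance invariance, consistency of masks, extra coordinates, missing coordinates, unions and intersections in turn. It also adds the assumptions that true masks recur and that learned masks are locally constant. We replace these steps by one inequality and its equality case: at most $|B|$ rows of $Dr$ vanish outside the columns in $B$. The only analytic theorems used are the inverse and implicit function theorems. The complete proof is in Appendix~\ref{sec:proof}.

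\section{Conclusion}
Exact dual-mask alignment with invertible encoders identifies the blocks generated by the minimal masks, and minimizing mask size guarantees nothing further. Maximizing it recovers all the blocks claimed in~\cite{mova}. These results concern the population objective. They do not bear on the experiments of~\cite{mova}, whose training loss contains additional terms.

\section*{Supplementary Material}
\appendix

\section{Proof}\label{sec:proof}
Fix a feasible solution of~\eqref{eq:obj}. For $B\subseteq[d]$ and $w=(u,v)\in U\times V$, define
\[
A_B(w)=\{\,i\in[d]:\ r_i(u)=s_i(v)\ \text{ and }\ \partial_j r_i(u)=0\text{ for all }j\notin B\,\}.
\]
Here $j$ ranges over all coordinates of $u$, including the nuisances. The condition $i\in A_B(w)$ is closed in $w$. Since the rows of $Dr(u)$ are linearly independent,
\begin{equation}\label{eq:count}
|A_B(w)|\le|B| .
\end{equation}
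Let $W=L_{[d]}$. This set is convex, lies in every $L_B$, and projects onto both $U$ and $V$. Call $B$ \emph{tight} if equality holds in~\eqref{eq:count} at every $w\in W$.

Lemma~\ref{lem:align} places the learned masks inside $A_B$, and Lemma~\ref{lem:perm} deduces that minimal masks are tight. Lemma~\ref{lem:tight} turns tightness into identification.

\begin{lemma}[Learned masks select shared rows]\label{lem:align}
Let $B\in\M$. Almost surely on $\Omega_B$, we have $\hat m^\T=\hat m^\V\subseteq A_B(u,v)$. Moreover, for every $w\in L_B$, the set $A_B(w)$ contains a value that $\hat m^\T$ takes with positive probability on $\Omega_B$.
\end{lemma}
\begin{proof}
The set $L_B$ is open in a linear subspace. For a smooth function $\varphi$ on $L_B$, the set $\{\varphi=0,\ \nabla\varphi\ne0\}$ is a hypersurface, so it is null. Hence, almost surely on $\Omega_B$, each of the $3d$ functions $r_i$, $s_i$, $r_i-s_i$ is either nonzero at $(u,v)$ or has zero gradient along $L_B$ there.

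The gradients of $r_i$ and $s_i$ along $L_B$ never vanish, because $Dr$ and $Ds$ have rank $d$ and each of $u,v$ can move in any direction within $L_B$. So all $r_i(u)$ and $s_i(v)$ are nonzero, and alignment forces $\hat m^\T=\hat m^\V$. For $i$ in this mask, $r_i-s_i$ vanishes, and therefore so does its gradient. For $j\notin B$ we may vary $u_j$ within $L_B$ while fixing $v$, which gives $\partial_jr_i(u)=0$. This proves the first claim.

The points of $L_B$ at which the second claim holds form a finite union of closed sets. By the first claim this union has probability one given $\Omega_B$. Its complement is open and the density is positive, so the complement is empty. \qed
\end{proof}

\begin{lemma}[Minimal masks are tight]\label{lem:perm}
Let $\F$ be the family of subsets of $[d]$ that contain a member of $\M$. For each $u\in U$ there is a permutation $\pi$ of $[d]$ that maps $\F$ onto $\F$ and satisfies
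\begin{equation}\label{eq:perm}
\pi(A_B(u,v))\subseteq B\qquad\text{for all }B\subseteq[d],\ v\in V .
\end{equation}
Consequently, every $B\in\Mmin$ is tight.
\end{lemma}
\begin{proof}
A nonzero term of a nonzero $d\times d$ minor of $Dr(u)$ assigns distinct columns $\rho(i)$ to the rows $i$, with $\partial_{\rho(i)}r_i(u)\ne0$. Choose a permutation $\pi$ of $[d]$ that agrees with $\rho$ whenever $\rho(i)\in[d]$. If $i\in A_B(u,v)$, then $\rho(i)\in B$. This gives~\eqref{eq:perm}.

Take any $v$ with $w=(u,v)\in W$. For $B\in\M$, Lemma~\ref{lem:align} gives $A_B(w)\in\F$, so $\pi^{-1}(B)\in\F$ by~\eqref{eq:perm}. Thus $\pi^{-1}$ maps the finite family $\F$ injectively into itself, and hence onto itself. The same is then true of $\pi$.

If $B\in\Mmin$, then $\pi(A_B(w))$ is a member of $\F$ contained in $B$. By minimality it equals $B$, so $|A_B(w)|=|B|$. \qed
\end{proof}

\begin{lemma}[Tight sets are identified]\label{lem:tight}
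Unions and intersections of tight sets are tight. If $B$ is tight, then $A_B$ is constant on $W$ and the encoders identify $B$.
\end{lemma}
\begin{proof}
By definition, $A_{B\cup C}\supseteq A_B\cup A_C$ and $A_{B\cap C}=A_B\cap A_C$. For tight $B$ and $C$, at each point of $W$,
\[
|A_{B\cup C}|+|A_{B\cap C}|\ \ge\ |A_B|+|A_C|\ =\ |B\cup C|+|B\cap C| .
\]
So~\eqref{eq:count} is an equality for both $B\cup C$ and $B\cap C$.

Let $B$ be tight. The finitely many closed sets $\{w\in W:A\subseteq A_B(w)\}$ with $|A|=|B|$ are disjoint and cover the connected set $W$. Hence $A_B$ has a constant value $A$ on $W$. All derivatives of $r_A$ outside $B$ then vanish on the convex set $U$, so $r_A(z,\epsilon)=h(z_B)$ for a smooth map $h$. Since $r_A=s_A$ on $W$, also $s_A(z,\epsilon')=h(z_B)$. The square matrix $Dh$ has independent rows, so $h$ is a local diffeomorphism.

Finally, a level set $\{r_A=c\}$ is connected, because the diffeomorphism extending $r$ carries it onto a slice of a convex set. Its projection $h^{-1}(c)$ is therefore both connected and discrete, and has at most one point. So $h$ is injective. \qed
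\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}

\paragraph{(a) Minimal masks.}
They are tight by Lemma~\ref{lem:perm}. Apply Lemma~\ref{lem:tight}.

\paragraph{(b) All masks.}
By the size hypothesis and Lemma~\ref{lem:align}, every $B\in\M$ is tight. Lemma~\ref{lem:tight} then identifies all of $\lat\M$.

To recover the masks, let $A$ be the constant value of $A_B$ on $W$. Almost surely on $\Omega_B$, the rows of $Dr(u)$ in $A\cup\hat m^\T$ vanish outside $B$. There are at most $|B|$ such rows, so $\hat m^\V=\hat m^\T=A$. The permutation of Lemma~\ref{lem:perm} at any one fixed point of $U$ maps $A$ onto $B$, for all $B\in\M$ at once.

Now suppose the true masks agree, and call their common value $m$. Lemma~\ref{lem:align} and~\eqref{eq:count} give $|\hat m^\T|=|\hat m^\V|\le|m|$ almost surely for every feasible solution. Equality is attained by $r(u)=z^\T$, $s(v)=z^\V$ and the true masks. These masks are functions of the data, since $m=\{k\in[d]:u_k=v_k\}$ almost surely by Condition~\ref{cond}(ii). Hence the maximizers are exactly the feasible solutions with $|\hat m^\T|\ge|m|$ almost surely.

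\paragraph{(c) Sharpness.}
For $B\in\M$, choose a mask $C(B)\subseteq B$ of least size. It lies in $\Mmin$. For any feasible solution, Lemmas~\ref{lem:align} and~\ref{lem:perm} show that, almost surely on $\Omega_B$, the set $\pi(\hat m^\T)$ belongs to $\F$ and lies in $B$, where $\pi$ is the permutation at $u$. Thus $|\hat m^\V|=|\hat m^\T|\ge|C(B)|$. So any feasible solution whose two masks equal $C(m)$ is optimal.

Let $S\notin\lat\Mmin$. There are $i\in S$ and $j\in[d+1]\setminus S$ such that every minimal mask containing $i$ also contains $j$. Otherwise each such pair would have a minimal mask $C_{ij}$ containing $i$ but not $j$, and $S=\bigcup_i\bigcap_jC_{ij}$ would lie in $\lat\Mmin$. Reading $d+1$ as the first nuisance coordinate, define
\[
r_i(u)=u_i+u_j,\qquad r_k(u)=u_k\quad(k\in[d]\setminus\{i\}),
\]
and define $s(v)$ by the same formulas. Both encoders extend to linear isomorphisms, so they are invertible. For each minimal mask $C$, the choice of $i$ and $j$ ensures that $u_C=v_C$ implies $r_C(u)=s_C(v)$. With the masks $C(m)$, this solution is therefore feasible and optimal. Only the $|S|-1$ outputs in $S\setminus\{i\}$ are functions of $z_S$, so $S$ is not identified. \qed

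\begin{remark}[Local version]\label{rem:local}
The supplement of~\cite{mova} assumes local invertibility and seeks locally invertible block maps. In proving identification, we used convexity and global invertibility only in the last two paragraphs of the proof of Lemma~\ref{lem:tight}. Suppose the domains are merely open, and $r,s$ are merely smooth of rank $d$. The same sets are still tight, and the second paragraph of that proof applies on any product of small balls in $\Z$, $\E^\T$ and $\E^\V$. Hence the blocks in parts (a) and (b) are identified in a neighborhood of every point.
\end{remark}

\end{document}
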